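# How Much Rehearsal Does Continual Learning Need? Optimal Amounts and the Role of Timing

Claude

*Autonomous unpublished manuscript*

## Abstract

Rehearsal is the standard remedy for catastrophic forgetting in continual learning (CL). It is usually run on a timetable, so its cost keeps growing with the number of tasks. We determine how much rehearsal is needed to stay within $\varepsilon$ of joint training after *every* task, for smooth convex losses in any dimension and any task order. When the tasks share a solution, $\Theta(\varepsilon^{-1}\log\frac1{\varepsilon\delta})$ rehearsals in total are necessary and sufficient to fit each new task and retain the old ones with probability $1-\delta$, even over an infinite stream. When the tasks conflict, so that joint training has loss up to $\Lambda$, the optimal amount is $\widetilde\Theta(1/\varepsilon+\Lambda/\varepsilon^2)$. Up to logarithms, this is the cost of a single run of stochastic gradient descent on the pooled data. In contrast, the best timetable fixed in advance needs $\widetilde\Theta(1/\varepsilon^2)$ rehearsals, even without conflict. Our upper bounds come from Clocked Rehearsal, which revisits old data in proportion to a measure of how much the model has learned. The guarantee for tasks with a shared solution extends to a class of nonconvex losses that includes wide two-layer networks.

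## 1. Introduction

A continual learner meets tasks one at a time and must keep a model that works on all of them. Training on the newest task alone can destroy earlier knowledge, even in linear regression with a common solution (Evron et al., 2022). *Rehearsal-based* methods respond by storing old examples and using them again. Deng et al. (2025) analyzed two such methods in Gaussian linear models. Concurrent rehearsal trains on old and new data together, while sequential rehearsal revisits the old tasks afterwards. They showed that task similarity decides which is better.

Both methods process the whole memory after every task. There are two reasons to question this. 1) *Computation.* Processing old data is often a tighter constraint than storing it (Prabhu et al., 2023), and a continual learner is most useful when it is much cheaper than repeated retraining. 2) *Redundancy.* A task that teaches the model little should put little old knowledge at risk. However, many small changes can accumulate, and a learner cannot see what it has forgotten without looking at old data. This leads to the following question.

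*Question: How much rehearsal is necessary and sufficient to match joint training at all times, and when should it take place?*

We answer it for smooth convex losses, with no assumption on the order of the tasks. One rehearsal is one evaluation of the loss and gradient of a stored sample. Our contributions are as follows.

(1) We show that **a finite amount of rehearsal protects an infinite stream** of tasks with a common solution, and we determine this amount up to a constant factor. It is $\Theta(\varepsilon^{-1}\log\frac1{\varepsilon\delta})$, independent of the dimension and the number of tasks (Theorem 5.1).

(2) For conflicting or noisy tasks, we show that the optimal amount is $\widetilde\Theta(1/\varepsilon+\Lambda/\varepsilon^2)$, where $\Lambda$ bounds the loss of joint training (Theorem 5.2). The same quantity bounds the numbers of samples drawn, stored and evaluated. It matches the bound of Srebro et al. (2010) for training *once* by stochastic gradient descent (SGD). Retraining whenever the stream grows by a factor $1+\varepsilon$ costs a further factor $1/\varepsilon$.

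(3) We prove that **timing is essential**. Every learner whose rehearsal budgets are fixed in advance needs $\Omega(\varepsilon^{-2}\log(\varepsilon T))$ rehearsals over $T$ tasks, however it selects, orders or trains on old data (Theorem 5.3).

(4) We extend the first upper bound to a class of nonconvex losses, and give a variant that keeps only logarithmically many parameter vectors (Section 6).

## 2. Related Work

**Empirical studies of rehearsal.** Replay is commonly run at a fixed ratio of old to new data (Rolnick et al., 2019). Recent methods adapt it during training. Feng et al. (2026) schedule replay by a notion of time derived from the model's updates, and Thede et al. (2026) allocate replay without a preset ratio. The idea of a model-driven clock is therefore not ours. We give a specific clock with an optimal guarantee.

**Theoretical studies of CL.** Lin et al. (2023) and Deng et al. (2025) compute expected forgetting in Gaussian linear models, without and with rehearsal. Mahdaviyeh et al. (2025) show that replay can increase forgetting. For tasks with a common solution in *random* order, forgetting after $k$ steps is $\widetilde O(1/k)$ (Dereziński and Dong, 2026; Schliserman and Koren, 2026). Theorem 5.1 gives the same rate in every order, with $k$ counting rehearsals. Chen et al. (2022) prove lower bounds on memory, a different resource.

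The closest work is continual finite-sum minimization (Mavrothalassitis et al., 2024), which also requires an accurate model for every prefix of a stream. For strongly convex losses, they obtain $\widetilde O(T/\varepsilon^{1/3}+1/\sqrt\varepsilon)$ gradient evaluations by variance reduction and $\widetilde O(1/\varepsilon^2)$ by periodic retraining, both on fixed timetables. They name the removal of strong convexity as a future direction. Our results need no strong convexity, and they identify the roles of task conflict and adaptive timing.

**Techniques.** Our update is a cutting-plane step in the tradition of Haugazeau (1968) and Li and Long (2002), with the truncated linear model of Asi and Duchi (2019). Testing each new model on fresh samples goes back to Angluin (1988), and would cost $\widetilde O(1/\varepsilon^2)$ here. Our saving comes from letting one rehearsal certify many later models. For conflicting tasks we also use the SARAH estimator and its contraction inequality (Nguyen et al., 2017), and tree-structured gradient estimates (Asi et al., 2021). The lower bounds hide directions in high dimension, as in Nemirovski and Yudin (1983) and Woodworth and Srebro (2016).

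## 3. Problem Setting

Write $[T]=\{1,\dots,T\}$ and $(x)_+=\max(x,0)$. Let $\|\cdot\|$ be the Euclidean norm and $\mathbb B$ the unit ball of $\mathbb R^p$. A tilde hides factors polylogarithmic in $T/(\varepsilon\delta)$.

**Data model.** Let $\mathcal F$ be the set of convex functions $f:\mathbb R^p\to[0,\infty)$ with 1-Lipschitz gradient and $f(0)\le1$. Task $t$ is a distribution $\mathcal D_t$ on $\mathcal F$, with loss $\mathcal L_t(w)=\mathbb E_{f\sim\mathcal D_t}f(w)$. A sample is thus the loss function of an example, such as $\frac12(x^\top w-y)^2$ with $\|x\|,|y|\le1$.

The loss of joint training at time $t$ is
$$\mathrm{OPT}_t=\min_{u\in\mathbb B}\frac1t\sum_{i\le t}\mathcal L_i(u).$$
A stream has *conflict at most* $\Lambda\in[0,1]$ if $\mathrm{OPT}_t\le\Lambda$ for all $t$. For smoothness $\beta$ and radius $R$, rescaling replaces $\varepsilon,\Lambda$ by $\varepsilon/(\beta R^2),\Lambda/(\beta R^2)$.

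A task is *deterministic* if it consists of one function $f_t$, such as the loss of an example or of a training set. A stream is *realizable* if its tasks are deterministic and some $w^*\in\mathbb B$ has $f_t(w^*)=0$ for all $t$. Streams are fixed in advance unless stated otherwise.

**Memory and rehearsal.** At time $t$ the learner may draw samples from $\mathcal D_t$ and store them, and it then outputs $w_t\in\mathbb R^p$. It learns about a sample $f$ only through *evaluations*, which return $(f(w),\nabla f(w))$ at a chosen point. A *rehearsal* is an evaluation of a sample from an earlier task. Other computation is unrestricted, and all past answers may be kept.

**Performance metrics.** The gap to joint training is
$$\mathrm{Gap}_t=\frac1t\sum_{i\le t}\mathcal L_i(w_t)-\mathrm{OPT}_t .$$
Fix $\varepsilon,\delta\in(0,\frac12]$.

1. A learner is *accurate* if, with probability at least $1-\delta$, $\mathrm{Gap}_t\le\varepsilon$ for all $t$ simultaneously.
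2. On a realizable stream, it is *accurate and plastic* if on this event also $f_t(w_t)\le\varepsilon$ for all $t$.

On a realizable stream, the usual forgetting $\frac1{t-1}\sum_{i<t}(f_i(w_t)-f_i(w_i))$ is at most $2\,\mathrm{Gap}_t$. For general tasks, $\mathrm{Gap}_t$ is the excess generalization error.

## 4. Clocked Rehearsal vs. Timetabled Rehearsal

**Timetabled rehearsal.** A learner is *timetabled* if it makes at most $b_t$ rehearsals at time $t$, for numbers $b_1,b_2,\dots$ fixed in advance. Its budget is $\sum_tb_t$. This includes replay at a fixed ratio and periodic retraining. It also includes concurrent, sequential and hybrid rehearsal run for a fixed number of epochs.

**Clocked rehearsal.** Our learner keeps a strongly convex function $\Psi$, initially $\frac12\|\cdot\|^2$. Its model and its *clock* are
$$w=\arg\min\Psi,\qquad V=\min\Psi .$$
To learn from a sample $f$, it evaluates $f$ once, at $w$, and performs
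$$\textsf{Update}(f):\qquad \Psi(u)\leftarrow\Psi(u)+\big(\kappa f(w)+\langle\nabla f(w),u-w\rangle\big)_+ .\tag{1}$$
We call the added term a *cut*. Here $\kappa=1$, except in Proposition 6.1. Recomputing $(w,V)$ is a convex quadratic program that needs no further evaluations.

The learner makes $r$ rehearsals per unit of clock, where
$$\lambda=2\ln\frac{20}{\kappa^2\varepsilon\delta},\qquad r=\frac{20(1+\lambda)}{\kappa^2\varepsilon}.\tag{2}$$

> **Algorithm 1: Clocked Rehearsal.** Start with $\Psi=\frac12\|\cdot\|^2$ and $n=0$. At time $t$, repeatedly apply the first rule whose condition holds.
>
> 1. If $f_t(w)>\varepsilon/4$, call $\textsf{Update}(f_t)$.
> 2. If $n<rV$, increase $n$ by one and draw $i$ uniformly from $[t]$. If $f_i(w)>\varepsilon/4$, call $\textsf{Update}(f_i)$.
> 3. Otherwise, output $w_t=w$ and move to time $t+1$.

## 5. Main Results

We first characterize the optimal amount of rehearsal, and then compare it with the best timetable.

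In all lower bounds, $\varepsilon$ is below an absolute constant and $\delta\le1/10$. The learner is any randomized algorithm making at most $Q$ evaluations in total, where $Q$ is arbitrary. The dimension is then taken sufficiently large in terms of $Q,T,\varepsilon$. The hard streams consist of deterministic tasks.

### 5.1 Characterization of the Amount of Rehearsal

**Theorem 5.1 (tasks with a common solution).**

*(i) Algorithm 1 is accurate and plastic on every realizable stream. The stream may be infinite, and each task may depend on the earlier outputs. Over the entire stream, the algorithm makes at most $8/\varepsilon$ updates and at most*
$$\lceil r/2\rceil=O\Big(\frac1\varepsilon\log\frac1{\varepsilon\delta}\Big)$$
*rehearsals.*

*(ii) Let $T\ge C(1/\varepsilon+\log(1/\delta))$ for a suitable absolute constant $C$. Every learner that is accurate and plastic on all realizable streams of length $T$ makes $\Omega(\frac1\varepsilon\log\frac1{\varepsilon\delta})$ rehearsals in expectation on one of them.*

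A memory of $\lceil r/2\rceil$ tasks suffices for part (i). Give each future draw its own slot, hidden from the stream, and overwrite the slot by task $t$ independently with probability $1/t$. Each slot is used once and then discarded.

**Outline of Proof of Theorem 5.1.** The clock never exceeds $1/2$, and it has two further properties. If it advances by $x$, the model moves by at most $\sqrt{2x}$, however many updates occur. An update on a task with loss $x$ advances it by at least $x/4$.

Now look back from an output $w_t$. The $j$-th most recent rehearsal took place within distance $O(\sqrt{j/r})$ of $w_t$. Had it drawn a task whose loss at $w_t$ is much larger than $j/r$, the clock would have advanced too far for this output to occur. Hence the fractions of such tasks, summed over $j$, are at most $\lambda$ with high probability. This sum controls $r$ times the average loss.

For the lower bound, we force $\Omega(1/\varepsilon)$ small moves. Each may or may not damage half of the old tasks, and each must be checked with error probability about $\varepsilon\delta$. The full proofs are in Appendices B and D.

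When tasks conflict, the clock is no longer bounded. The amount of rehearsal then grows linearly with the conflict.

**Theorem 5.2 (conflicting tasks).** *Let $T$ and $\Lambda\in[0,1]$ be given.*

*(i) There is a learner that is accurate on every stream of length $T$ with conflict at most $\Lambda$, and whose total numbers of samples and of evaluations are*
$$\widetilde O\Big(\frac1\varepsilon+\frac\Lambda{\varepsilon^2}\Big).$$

*(ii) If $T\ge4/\varepsilon$, every learner that is accurate on these streams makes $\Omega(1/\varepsilon+\Lambda/\varepsilon^2)$ rehearsals in expectation on one of them.*

**Outline of Proof of Theorem 5.2.** Take an *anchor*, a point where the joint loss has a small gradient, and subtract from each old loss its tangent plane there. The resulting losses share a solution, so clocked rehearsal applies until new tasks add about $\varepsilon$ of conflict. This divides the stream into $\widetilde O(1+\Lambda/\varepsilon)$ epochs, each of cost $\widetilde O(1/\varepsilon)$.

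A new anchor can be computed from one that is $h$ epochs old at cost $\widetilde O(h/\varepsilon)$. Linking the anchors in a binary tree keeps both the average cost and the accumulated error small. The full proofs are in Appendices C and D.

### 5.2 Comparison Between Clocked and Timetabled Rehearsal

A timetable must provide for a damaging change at every point of the stream, although few such changes can occur in any one stream.

**Theorem 5.3.** *Let $T\ge4/\varepsilon$. Every timetabled learner that is accurate on all realizable streams of length $T$ has*
$$\sum_{t\le T}b_t=\Omega\big(\varepsilon^{-2}\log(\varepsilon T)\big).$$
*Conversely, a timetabled learner with budget $\widetilde O(\varepsilon^{-2})$ is accurate on all streams of length $T$.*

The amounts needed for accuracy are therefore as follows.

| Stream | Best timetable | Best adaptive timing |
|---|---|---|
| Realizable | $\widetilde\Theta(1/\varepsilon^2)$, unbounded as $T\to\infty$ | $\widetilde\Theta(1/\varepsilon)$, bounded as $T\to\infty$ |
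| Conflict at most $\Lambda$ | $\widetilde\Theta(1/\varepsilon^2)$ | $\widetilde\Theta(1/\varepsilon+\Lambda/\varepsilon^2)$ |

Adaptive timing saves a factor $1/(\Lambda+\varepsilon)$, up to logarithms. As in Deng et al. (2025), the comparison is governed by how well the tasks agree.

**Remark.** These are worst-case results about access to data through losses and gradients. The hard instances are not quadratic and have high dimension. The lower bounds do not cover, for example, low-dimensional linear regression with a stored covariance matrix. We have not optimized the logarithms in Theorems 5.2 and 5.3.

## 6. Implications for Practical CL

### 6.1 Nonconvex Models

The proof of Theorem 5.1(i) uses convexity only to know that gradients point away from $w^*$. This is a form of the weak quasi-convexity of Hardt et al. (2018).

**Proposition 6.1.** *Let $\kappa\in(0,1]$ and $w^*\in\mathbb B$. Suppose each $f_t$ is nonnegative and differentiable, and that for all $w\in\mathbb B$,*
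$$\|\nabla f_t(w)\|^2\le2f_t(w),\qquad \langle\nabla f_t(w),w-w^*\rangle\ge\kappa f_t(w)\ \text{ whenever } f_t(w)>\varepsilon/4.\tag{3}$$
*Then Algorithm 1 makes at most $8/(\kappa^2\varepsilon)$ updates and $\lceil r/2\rceil$ rehearsals. With probability at least $1-\delta$, every $t$ satisfies $f_t(w_t)\le\varepsilon$ and $\frac1t\sum_{i\le t}f_i(w_t)\le\varepsilon$.*

As an example, consider the two-layer network
$$g(w;x)=m^{-1/2}\sum_{l\le m}c_l\,\sigma(\langle w^0_l+w_l,x\rangle),$$
with fixed $c_l=\pm1$, any initialization $w^0$, $\|x\|\le1$ and $|\sigma'|,|\sigma''|\le1$. Let $f_t=\frac12e_t^2$, where $e_t(w)=g(w;x_t)-g(w^*;x_t)$. Since $\|\nabla g\|\le1$ and $\|\nabla^2g\|\le m^{-1/2}$, Taylor's theorem gives
$$\langle\nabla f_t(w),w-w^*\rangle\ge e_t^2-2|e_t|/\sqrt m\qquad\text{on }\mathbb B.$$
So (3) holds with $\kappa=1$ once $m\ge36/\varepsilon$. This width does not depend on the number of tasks.

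### 6.2 A Lightweight Variant

Algorithm 1 stores $O(1/\varepsilon)$ gradients and solves quadratic programs. Both can be avoided at a logarithmic cost, by merging update directions like the digits of a binary counter.

**Proposition 6.2.** *There is a learner that is accurate and plastic on every realizable stream and makes $O(\frac1\varepsilon\log^2\frac1\varepsilon\log\frac1{\varepsilon\delta})$ rehearsals in total. Besides its memory of tasks, it keeps $O(\log\frac1\varepsilon)$ parameter vectors, and it uses $O(1)$ vector operations per evaluation.*

The algorithm and its proof are in Appendix E.

## 7. Conclusion

For smooth convex losses, staying close to joint training after every task requires no more gradient evaluations than one SGD run, up to logarithms. For tasks with a common solution, the total amount of rehearsal is finite, and we determined it up to a constant. When conflict is small, these amounts can be reached only by adapting the timing of rehearsal to the stream. It remains open to find the exact logarithmic factors under conflict, and to find a comparable clock for networks that move far from their initialization.

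# Supplementary Materials

## A. Supporting Lemmas

A nonnegative 1-smooth function satisfies $\|\nabla f\|^2\le2f$, because $0\le f(w-\nabla f(w))\le f(w)-\frac12\|\nabla f(w)\|^2$. On any convex set where this inequality holds, $\sqrt{2f}$ is 1-Lipschitz, and hence
$$f(w')\le2f(w)+\|w'-w\|^2.\tag{4}$$

**Lemma A.1 (clock).** *Start from $\Psi=\frac12\|\cdot-a\|^2$ and apply updates (1) with $\kappa\in(0,1]$.*

*(a) If the state $(w',V')$ occurs after $(w,V)$, then $\|w'-w\|^2\le2(V'-V)$.*

*(b) If $\|\nabla f(w)\|^2\le2f(w)$, then $\textsf{Update}(f)$ raises $V$ by at least $\kappa^2f(w)/4$.*

*Proof.* Strong convexity gives $\Psi(u)\ge V+\frac12\|u-w\|^2$. Cuts are nonnegative, so $V'\ge\Psi(w')$. This proves (a).

For (b), write $F=f(w)$. The increase is at least
$$\min_{z\ge0}\Big\{\tfrac12z^2+(\kappa F-\sqrt{2F}\,z)_+\Big\}.$$
The expression decreases up to $z=\kappa\sqrt{F/2}$ and increases afterwards. Its value there is $\kappa^2F/4$. ∎

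**Lemma A.2.** *Let $E_1,\dots,E_m$ be events adapted to a filtration, and let $q_k$ be the conditional probability of $E_k$ given the past. The probability that no $E_k$ occurs and $\sum_kq_k>\lambda$ is at most $e^{-\lambda}$.*

*Proof.* Since $(1-q)e^q\le1$, the product $\prod_k\mathbf 1\{E_k^c\}e^{q_k}$ has expectation at most 1. Apply Markov's inequality. ∎

We also use the following Bernstein form of Theorem 3.4 of Pinelis (1994). Suppose martingale differences $\xi_k$ in a Hilbert space satisfy $\|\xi_k\|\le a$ and $\sum_k\mathbb E[\|\xi_k\|^2\mid\text{past}]\le b^2$ almost surely. Then
$$\Pr\Big(\sup_n\Big\|\sum_{k\le n}\xi_k\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2b^2+2ax/3}\Big).\tag{5}$$

**Lemma A.3 (small gradients).** *Let $\varphi$ be a random nonnegative convex 1-smooth function, and let $H=\mathbb E\varphi$. Given $z_0$, $\gamma>0$ and $\Delta\ge\max(H(z_0),\gamma^2)$, one can find $z$ with $\|\nabla H(z)\|\le\gamma$ with probability at least $1-\delta$. This takes $O(\frac\Delta{\gamma^2}\log^2\frac{2\Delta}{\gamma^2\delta})$ independent samples of $\varphi$, each evaluated at most twice.*

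*Proof.* Put $\lambda=1+\ln\frac{96\Delta}{\gamma^2\delta}$ and $c=\gamma^2/(32\lambda)^2$.

*Initial estimate.* We have $\mathbb E\|\nabla\varphi(z_0)\|^2\le2\Delta$. So the mean of $O(\Delta/\gamma^2)$ sample gradients is within $\gamma/24$ of $\nabla H(z_0)$ with probability at least $3/4$. Compute $O(\log\frac3\delta)$ such means, and let $g_0$ be one that is within $\gamma/12$ of more than half of them. By Hoeffding's inequality, with probability at least $1-\delta/3$ it exists and $\|g_0-\nabla H(z_0)\|\le\gamma/8$. Condition on such a $g_0$. Then $\|g_0\|\le2\sqrt\Delta$.

*Iteration.* While $\|g_k\|>\gamma/2$, and for at most $\lceil4\Delta/c\rceil$ steps, draw $\varphi_k$ and set
$$\eta_k=\frac c{\|g_k\|^2},\quad z_{k+1}=z_k-\eta_kg_k,\quad d_k=\nabla\varphi_k(z_{k+1})-\nabla\varphi_k(z_k),\quad g_{k+1}=g_k+d_k .$$
Here $\eta_k\le1/2$, and smoothness gives $X_k:=\|d_k\|^2/c\le\eta_k$. Cocoercivity of $\nabla\varphi_k$ gives $\|d_k\|^2\le-\eta_k\langle d_k,g_k\rangle$, so
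$$\|g_{k+1}\|^2\le\|g_k\|^2-(2/\eta_k-1)\|d_k\|^2\le\|g_k\|^2(1-X_k).$$
Multiplying over all steps except the last shows that $\sum_kX_k\le1+\ln(16\Delta/\gamma^2)$ on every path.

*Estimation error.* Let $\mathbb E_k$ denote expectation over $\varphi_k$. Since $X_k\in[0,1]$, we have $\mathbb E_ke^{-X_k}\le e^{-\mathbb E_kX_k/2}$. Thus $\exp\sum_k(\frac12\mathbb E_kX_k-X_k)$ has mean at most 1. With probability at least $1-\delta/3$, it follows that $\sum_k\mathbb E_k\|d_k\|^2\le2c\lambda$.

The error $g_k-\nabla H(z_k)$ has martingale increments $d_k-\mathbb E_kd_k$, of norm at most $2\sqrt c$. Stop this martingale before its predictable variation exceeds $2c\lambda$, and apply (5) with $x=4\sqrt c\,\lambda=\gamma/8$. The resulting bound is at most $2e^{-\lambda}\le\delta/3$. Outside the three failure events, $\|g_k-\nabla H(z_k)\|\le\gamma/4$ for all $k$.

*Termination.* At every step we then have $\langle\nabla H(z_k),g_k\rangle\ge\frac12\|g_k\|^2$. Hence
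$$H(z_{k+1})\le H(z_k)-c/2+\eta_kc/2\le H(z_k)-c/4 .$$
Since $H\ge0$, we reach $\|g_k\|\le\gamma/2$ within $4\Delta/c$ steps. At that point $\|\nabla H(z_k)\|\le\gamma$. ∎

## B. Proof of Theorem 5.1(i) and Proposition 6.1

Realizable streams satisfy (3) with $\kappa=1$, so it suffices to prove Proposition 6.1.

**Cost.** Suppose that all models so far lie in $\mathbb B$. By (3), every cut vanishes at $w^*$. Thus
$$\tfrac12\|w\|^2\le V\le\Psi(w^*)\le\tfrac12 ,$$
and by induction all models lie in $\mathbb B$.

By Lemma A.1(b), each update raises $V$ by at least $\kappa^2\varepsilon/16$. So there are at most $8/(\kappa^2\varepsilon)$ updates. A draw requires $n<rV\le r/2$, so there are at most $\lceil r/2\rceil\le r$ draws. Hence every task receives an output, and $f_t(w_t)\le\varepsilon/4$ by rule 1.

**The good event.** Let $t_k$ be the time of the $k$-th draw, and $(z_k,V_k)$ the state just before it. By rule 2, $V_k>(k-1)/r$. Fix $1\le m\le\lceil r/2\rceil$, and for $k\le m$ write $j=m-k+1$. Let $E_{k,m}$ be the event that the $k$-th draw takes place and selects a task $i$ with
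$$f_i(z_k)>\max\Big(\frac\varepsilon4,\frac{4j}{\kappa^2r}\Big).\tag{6}$$
Its conditional probability $q_{k,m}$, given everything before that draw, is the fraction of tasks in $[t_k]$ satisfying (6). It is zero if the draw never takes place.

Apply Lemma A.2 and a union bound over $m$. Except with probability $re^{-\lambda}\le\delta$, the following holds for every $m$: if no $E_{k,m}$ occurs, then $\sum_kq_{k,m}\le\lambda$.

**Accuracy.** Consider an output $w_t$, and let $m$ be the value of $n$ at that moment. Then $V\le m/r$. If some $E_{k,m}$ had occurred, its update would have raised the clock above $(k-1)/r+j/r=m/r$. So none occurred, and $\sum_kq_{k,m}\le\lambda$ on the good event.

Fix $k\le m$. By Lemma A.1(a), every model held between the $k$-th draw and this output is within squared distance $2j/r$ of $w_t$. We apply (4) to two kinds of tasks.

- If $i\le t_k$ does not satisfy (6), then $f_i(w_t)\le2f_i(z_k)+2j/r$.
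- If $t_k<i\le t$, then $w_i$ was output after the $k$-th draw, so $f_i(w_t)\le2f_i(w_i)+2j/r$.

In both cases $f_i(w_t)\le\varepsilon/2+10j/(\kappa^2r)$.

Keep the run fixed, let $I$ be uniform on $[t]$, and put
$$Y=\frac{\kappa^2r}{10}\big(f_I(w_t)-\varepsilon/2\big)_+ .$$
We have shown that $\Pr(Y>j)\le q_{m-j+1,m}$ for $1\le j\le m$. Also $Y\le m$, since $f_i(w_t)\le2f_i(w_i)+2V\le\varepsilon/2+2m/r$ for every $i\le t$. This covers the case $m=0$ as well. Therefore
$$\mathbb EY\le1+\sum_{j\ge1}\Pr(Y>j)\le1+\lambda .$$
By (2), the average loss is at most $\varepsilon/2+10(1+\lambda)/(\kappa^2r)=\varepsilon$.

The argument used only that each draw is uniform given the past. It therefore allows adaptively chosen tasks. ∎

## C. Proof of the Upper Bounds in Theorems 5.2 and 5.3

### C.1 Reduction and notation

For each $N_0\in\{\lceil T/2^l\rceil:l\ge0\}$, we build a learner that is accurate at times $N_0/2<t\le N_0$, with failure probability $\delta'=\delta/(2+\log_2T)$. Running these learners side by side from time 1 covers all $t\le T$.

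Fix $N_0$. In this appendix $r$ is a positive integer, and
$$M=33r,\quad\mu=\frac1M,\quad N=MN_0,\quad\lambda=\ln\frac{3M(N+1)^2}{\delta'},\quad\zeta=1000(1+\lambda)\mu .$$
Choose $r=O(\frac1\varepsilon\log\frac T{\varepsilon\delta})$ so that $\zeta\le\varepsilon/4$. Regard each task as $M$ identical consecutive tasks. The horizon becomes $N\ge1/\mu$, and the average losses at the original times are unchanged.

An *atom* is a random pair $(i,f)$. With probability $\frac12$, it has $i=0$ and $f=\frac12\operatorname{dist}(\cdot,\mathbb B)^2$. Otherwise $i$ is uniform on $[N]$ and $f\sim\mathcal D_i$.

The learner uses a list of independent atoms. It draws their indices at the start, and samples each $f$ when task $i$ arrives. It evaluates an atom only after that arrival. Since the stream is fixed, the analysis may regard the whole pair as revealed when it is taken from the list.

Define
$$G_t(w)=\mathbb E[\mathbf 1\{i\le t\}f(w)]=\frac14\operatorname{dist}(w,\mathbb B)^2+\frac1{2N}\sum_{1\le i\le t}\mathcal L_i(w),\qquad v_t=\min G_t .$$
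Then $0=v_0\le v_1\le\dots\le v_N\le\Lambda/2$. If $t>N/2$ and $G_t(w_t)\le v_t+\zeta$, then $\mathrm{Gap}_t\le4\zeta\le\varepsilon$. So it suffices to maintain $G_t(w_t)\le v_t+\zeta$.

Call $a$ an *anchor at time $s$* if $\|\nabla G_s(a)\|\le\mu$. Minimizers of $G_s$ are anchors. Convexity gives $\frac14(\|a\|-1)_+^2\le G_s(a)\le\frac12+\mu\|a\|$, which bounds $\|a\|$ by 3. Comparing $a$ with a minimizer, we obtain
$$\|a\|\le3,\qquad G_s(a)\le v_s+6\mu .\tag{7}$$

Relative to $(a,s)$, the *centered loss* of an atom is
$$h(w)=\begin{cases}f(w)-f(a)-\langle\nabla f(a),w-a\rangle,&i\le s,\\ f(w),&i>s.\end{cases}$$
It is nonnegative, convex and 1-smooth, and $h(a)\le11$ by (4) and (7). Evaluating $h$ costs at most two evaluations of $f$. For $t\ge s$,
$$H^{a,s}_t(w):=\mathbb E[\mathbf 1\{i\le t\}h(w)]=G_t(w)-G_s(a)-\langle\nabla G_s(a),w-a\rangle.\tag{8}$$

### C.2 One epoch

An epoch starts from a pair $(a,s)$, with $\Psi=\frac12\|\cdot-a\|^2$, $n=0$ and its own block of $M$ atoms. At times $t=s,s+1,\dots,N$, it repeatedly applies the first rule whose condition holds.

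1. If $V>32$, end the epoch.
2. If some atom already taken has $i\le t$ and is unused, call $\textsf{Update}$ on its centered loss and mark it used.
3. If $n<r(V+1)$, take a new atom and increase $n$ by one.
4. Otherwise, output $w_t=w$ and move to time $t+1$.

At most $33r=M$ atoms are taken. At time $s$ all cuts are zero, so the epoch makes at least one output. By Lemma A.1(a), every output satisfies $\|w_t-a\|\le8$.

**Lemma C.1.** *Condition on the past, and let $a$ be an anchor at time $s$.*

*(a) Except with probability $M(N+1)e^{-\lambda}$, all outputs of the epoch satisfy $G_t(w_t)\le v_s+740(1+\lambda)\mu$.*

*(b) With probability at least $1/2$, the epoch either lasts through time $N$ or ends at a time $s'$ with $v_{s'}>v_s+\mu$.*

*Proof.* (a) Let the $k$-th atom have index $i_k$ and centered loss $h_k$. Let $(z_k,V_k)$ be the state when it is taken. Fix $m\le M$ and $t\in[s,N]$, write $j=m-k+1$, and define
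$$E_k=\{\text{atom $k$ is taken},\ i_k\le t,\ h_k(z_k)>10j/r\},\qquad k\le m .$$
Let $q_k$ be its conditional probability given the earlier atoms. Apply Lemma A.2 to all pairs $(m,t)$.

Suppose $w_t$ is output with $n=m$. Then $r(V+1)\le m$ and $r(V_k+1)>k-1$, so $V-V_k\le j/r$. If $i_k\le t$, atom $k$ has been used at some intermediate model $z'$. Lemma A.1 gives $h_k(z')\le4j/r$ and $\|z'-z_k\|^2\le2j/r$. Hence $h_k(z_k)\le10j/r$ by (4). So no $E_k$ occurred, and $\sum_kq_k\le\lambda$ outside the exceptional event.

For an independent atom, put $Y=\frac r{22}\mathbf 1\{i\le t\}h(w_t)$. By (4), $h(z_k)\le10j/r$ implies $h(w_t)\le22j/r$. Thus $\Pr(Y>j)\le q_{m-j+1}$. Also $h(w_t)\le22+2V\le22m/r$, so $Y\le m$. Therefore $\mathbb EY\le1+\lambda$, that is,
$$H^{a,s}_t(w_t)\le726(1+\lambda)\mu .$$
By (7) and (8), $G_t(w_t)\le H^{a,s}_t(w_t)+v_s+6\mu+8\mu$. This proves (a).

(b) Let $t^*\le N$ be the last time with $v_{t^*}\le v_s+\mu$, and let $u$ minimize $G_{t^*}$. Then $\|u-a\|\le6$, and (8) gives $H^{a,s}_{t^*}(u)\le7\mu$. Each cut lies below its centered loss. So through time $t^*$,
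$$V\le\Psi(u)\le18+\sum_{k\le M}\mathbf 1\{i_k\le t^*\}h_k(u).$$
The sum has mean at most 7. With probability at least $1/2$ it is at most 14, and then the epoch lasts through $t^*$. ∎

### C.3 Linking the epochs

Epoch 0 starts at $(a_0,s_0)=(0,0)$, where $\nabla G_0(0)=0$. Suppose epoch $k-1$ ends at time $s_k$, and let $\bar w$ be its last output, made at time $s_k-1$. Note that $k\le s_k\le N$.

Let $\ell(k)$ be the largest power of two dividing $k$, and put $k'=k-\ell(k)$. Apply Lemma A.3 to $H=H^{a_{k'},s_{k'}}_{s_k}$, using fresh atoms, failure probability $\delta'/(3N)$, and
$$z_0=\bar w,\qquad\Delta=\ell(k)\zeta,\qquad\gamma=\mu/\log_2(2N).$$
Call the result $a_k$, and start epoch $k$ at $(a_k,s_k)$.

**Accuracy.** We show by induction that each $a_k$ is an anchor, as long as no exceptional event of Lemma A.3 or Lemma C.1(a) has occurred. These events have total probability at most $2\delta'/3$.

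Since $\|\bar w\|\le11$, inequality (4) shows that task $s_k$ adds at most $123/(2N)\le62\mu$ to $G(\bar w)$. Together with Lemma C.1(a), this gives
$$G_{s_k}(\bar w)\le v_{s_{k-1}}+\zeta-14\mu .\tag{9}$$
In particular $v_{s_l}\le v_{s_{l-1}}+\zeta$ for all $l\le k$. By (8) and $\|\bar w-a_{k'}\|\le14$,
$$H(\bar w)\le G_{s_k}(\bar w)-v_{s_{k'}}+14\mu\le\ell(k)\zeta .$$
So Lemma A.3 applies, and yields
$$\|\nabla G_{s_k}(a_k)-\nabla G_{s_{k'}}(a_{k'})\|\le\gamma .$$
The map $k\mapsto k'$ removes one nonzero binary digit, so it reaches 0 within $\log_2(2N)$ steps. Hence $\|\nabla G_{s_k}(a_k)\|\le\mu$, completing the induction. Lemma C.1(a) now gives $G_t(w_t)\le v_t+\zeta$ for all $t$.

**Cost.** Let $Z_k=1$ if epoch $k$ never starts, starts from a point that is not an anchor, or satisfies the conclusion of Lemma C.1(b). Let $Z_k=0$ otherwise. Given the past, $Z_k=1$ with probability at least $1/2$. Put
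$$K=\lceil2\Lambda/\mu+4+8\ln(3/\delta')\rceil .$$
By Azuma's inequality, $\sum_{k<K}Z_k>K/4$ except with probability $e^{-K/8}\le\delta'/3$. On the other hand, if $K$ epochs start from anchors, then $\sum_{k<K}Z_k\le v_N/\mu+1\le K/4$. So outside the failure events there are fewer than $K$ epochs.

Each epoch costs $O(1/\mu)$ atoms and evaluations, and computing $a_k$ costs $\widetilde O(\ell(k)/\mu)$. Since $\sum_{k\le K}\ell(k)\le K\log_2(2K)$, the total is
$$\widetilde O(K/\mu)=\widetilde O(1/\varepsilon+\Lambda/\varepsilon^2).$$
Give the list this length, and stop evaluating if it runs out. The cost bound then holds on every run. This proves Theorem 5.2(i). ∎

**A timetabled version.** Replace the epochs by the fixed times $s_k=k\mu N$, and output $a_k$ for $s_k\le t<s_{k+1}$. For $s_k\le t\le s_{k+1}$, (4) and (7) give
$$G_t(a_k)\le v_{s_k}+6\mu+11\mu/2 .$$
So (9) holds, and the accuracy argument is unchanged. There are at most $1/\mu$ anchors to compute, and their times and budgets are known in advance. The total budget is $\widetilde O(1/\varepsilon^2)$. This proves the upper bound in Theorem 5.3. ∎

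## D. Proof of the Lower Bounds

### D.1 A common construction

The construction has parameters $N,K,D\in\mathbb N$ and $\alpha,\pi\in(0,1)$. The space has coordinates $x_{k,j},y_{k,j}$ for $k\in[K]$ and $j\in[D]$. Draw the following independently:

- an index $j_k$, uniform on $[D]$, for each $k$;
- a sign $s_k$, uniform on $\{-1,0,1\}$, for each $k$;
- a mark $m_{ik}\sim\mathrm{Bernoulli}(\pi)$, for each $i\in[N]$ and each $k$.

Write $x_k=x_{k,j_k}$ and $y_k=y_{k,j_k}$. The first $N$ tasks are $f_i=\frac12\operatorname{dist}(\cdot,C_i)^2$, where
$$C_i=\{w\in\mathbb B:\ x_k+s_ky_k\le\alpha\ \text{ for all $k$ with } m_{ik}=1,\ s_k\ne0\}.$$
These lie in $\mathcal F$, since $C_i$ is closed, convex and contains 0. They are followed by $K$ *episodes*. The tasks of episode $k$ are fixed functions of $x_k$, specified below. Zero losses pad the stream to length $T$.

Suppose $x_k(w)\ge2\alpha$. Then some sign $s\in\{\pm1\}$ has $x_k+sy_k\ge2\alpha$, and we call it *bad for $w$*. If $s_k$ is bad for $w$, then
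$$f_i(w)\ge\alpha^2/4\qquad\text{whenever }m_{ik}=1.\tag{10}$$

The *$k$-th ghost run* uses the same random variables and the same coins of the learner, but replaces $s_k$ by 0. It is independent of $s_k$ and $(m_{ik})_i$, and it has the law of the real run given $s_k=0$. Let $R_k$ count the real run's rehearsals during episode $k$. By Markov's inequality,
$$\Pr(\text{the ghost makes more than $b$ rehearsals in episode }k)\le3\,\mathbb ER_k/b.\tag{11}$$

**Lemma D.1.** *Let $D\ge80(Q+NT)/\alpha^2$. There is an event $U_k$ of probability at least $39/40$, determined by the ghost run and its stream, on which the following hold.*

*(a) Before episode $k$, the real and ghost runs coincide, and their outputs have the same losses.*

*(b) The two runs continue to coincide until the ghost evaluates a task $i\le N$ with $m_{ik}=1$.*

*Proof.* Consider the pairs $(i,w)$ with $i\le N$ such that, before episode $k$, the ghost evaluates $f_i$ at $w$ or outputs $w$. For each pair, let $z$ be the projection of $w$ onto the ghost's set $C_i$. There are at most $Q+NT$ such points, and they are jointly independent of $j_k$.

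Each $z$ lies in $\mathbb B$, so $|x_{k,j}(z)|+|y_{k,j}(z)|>\alpha$ for at most $2/\alpha^2$ indices $j$. Let $U_k$ be the event that $j_k$ is not such an index for any of these points. Its probability is at least $39/40$.

On $U_k$, each $z$ lies in the real set $C_i$, which is contained in the ghost's set. So $z$ is also the real projection. The value $\frac12\|w-z\|^2$ and the gradient $w-z$ then agree in the two runs, which proves (a). Part (b) holds because the two streams differ only in tasks with $m_{ik}=1$. ∎

### D.2 Proof of Theorem 5.1(ii)

Take
$$\alpha^2=64\varepsilon,\quad\pi=\tfrac12,\quad K=\Big\lfloor\frac1{18\alpha^2}\Big\rfloor,\quad b=\tfrac12\log_2\frac K\delta,\quad N=\max(K,\lceil2b\rceil).$$
For small $\varepsilon$ we have $K\ge15$. Episode $k$ is the single task $\frac12(3\alpha-x_k)_+^2$. Every resulting stream is realizable: take $x_k=3\alpha$ and $y_k=-3\alpha s_k$ for all $k$, and zero elsewhere.

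Suppose an accurate and plastic learner has $\sum_k\mathbb ER_k\le Kb/12$. Let $A_k$ be the event that $U_k$ holds, the $k$-th ghost meets both requirements through time $N+k$, and it makes at most $b$ rehearsals in episode $k$. By (11),
$$\sum_k\Pr(A_k)\ge K\Big(1-\frac1{40}-\frac1{10}-\frac14\Big)\ge\frac K2 .$$

Condition on a ghost run in $A_k$. By plasticity, its output $w$ at time $N+k$ has $x_k(w)\ge2\alpha$. The following three events are independent.

- The sign $s_k$ is bad for $w$. This has probability at least $1/3$.
- All tasks $i\le N$ that the ghost rehearses in episode $k$ have $m_{ik}=0$. This has probability at least $2^{-b}$.
- At least half of the remaining tasks $i\le N$, hence at least $N/4$, have $m_{ik}=1$. This has probability at least $1/2$.

If all three occur, Lemma D.1 shows that the real run has no earlier failure and also outputs $w$. By (10), its average loss is at least
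$$\frac1{2N}\cdot\frac N4\cdot\frac{\alpha^2}4=2\varepsilon .$$
So its *first* failure is at time $N+k$. These events are disjoint for different $k$, and the total failure probability is at least
$$\frac K2\cdot\frac{2^{-b}}6=\frac{\sqrt{K\delta}}{12}>\delta,$$
because $K/\delta\ge150$. This is a contradiction.

Hence $\sum_k\mathbb ER_k>\frac K{24}\log_2\frac K\delta$. Since $K=\Theta(1/\varepsilon)$, some fixed stream has the claimed expected cost. ∎

### D.3 Proof of Theorem 5.2(ii) and the lower bound in Theorem 5.3

Take $\alpha=1/5$, $\pi=10^4\varepsilon$, any $N\ge1/\varepsilon$, and $n=\lceil100\varepsilon N\rceil\le101\varepsilon N$. We use two versions of the construction.

*Realizable version.* Here $K=1$. The episode consists of $n$ copies of $g(x_1)$, where $g(x)=\frac12(3\alpha-x)_+^2$.

*Conflicting version.* Here $2Kn\le N$. Episode $k$ consists of $n$ copies of $g(x_k)$ followed by $n$ copies of $g(-x_k)$, where
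$$g(x)=\begin{cases}\frac58-\frac x2,&x\le1,\\[2pt] \frac12(\frac32-x)_+^2,&x>1.\end{cases}$$
This function is nonnegative, convex and 1-smooth. By convexity, $g(x)+g(-x)$ is minimized at $x=0$.

**Lemma D.2.** *In either version, a learner that is accurate on all the resulting streams has $\mathbb ER_k\ge1/(192\pi)$ for every $k$.*

*Proof.* Let $\tau\le2N$ be the time of the $n$-th task of episode $k$. Let $u$ have $x_k=3\alpha$, $y_k=-3\alpha s_k$ and all other coordinates zero. Then $u$ lies in every $C_i$ and minimizes the total loss of each earlier episode. Comparing the output $w$ at time $\tau$ with $u$ gives
$$\tau\,\mathrm{Gap}_\tau\ge\sum_{i\le N}f_i(w)+n\big(g(x_k(w))-g(3\alpha)\big).\tag{12}$$
This holds in both the real and the ghost run.

In both versions, $g(x)-g(3\alpha)>1/50$ for $x<2\alpha$. Since $n/50\ge2\varepsilon N\ge\varepsilon\tau$, an output with $\mathrm{Gap}_\tau\le\varepsilon$ must have $x_k(w)\ge2\alpha$.

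Let $b=1/(8\pi)$, and suppose $\mathbb ER_k<b/24$. By (11), with probability at least $1-\frac1{40}-\frac1{10}-\frac18=\frac34$, all of the following hold: the event $U_k$ occurs, the ghost is accurate at time $\tau$, and it makes at most $b$ rehearsals in episode $k$. Condition on such a ghost run, with output $w$.

The probability that one of these rehearsals meets a task with $m_{ik}=1$ is at most $b\pi=1/8$. By Chebyshev's inequality, the probability that fewer than $\pi N/2$ tasks have $m_{ik}=1$ is at most $4/(\pi N)\le4\cdot10^{-4}$. Independently, $s_k$ is bad for $w$ with probability at least $1/3$.

So with overall probability at least $\frac34\cdot\frac45\cdot\frac13=\frac15$, the real run outputs $w$, the sign is bad, and at least $\pi N/2$ tasks are marked. In that case (10), (12) and $g(3\alpha)\le1/3$ give
$$\tau\,\mathrm{Gap}_\tau\ge\frac{\pi N}{200}-\frac n3\ge16\varepsilon N>\varepsilon\tau .$$
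This contradicts $\delta\le1/10$. ∎

**Theorem 5.2(ii).** Take $N=\lfloor T/2\rfloor$. The realizable version gives $\Omega(1/\varepsilon)$, which suffices when $\Lambda<202\varepsilon$.

Otherwise use the conflicting version with $K=\lfloor\Lambda/(202\varepsilon)\rfloor$. Then $2Kn\le\Lambda N$. The point 0 has loss $5/8$ on the tasks of the episodes and loss zero on all others, so the conflict is at most $\Lambda$. Summing Lemma D.2 over the episodes gives $\Omega(K/\varepsilon)=\Omega(\Lambda/\varepsilon^2)$. ∎

**Theorem 5.3.** A timetable is the same for all streams. By the realizable version of Lemma D.2, every window $(N,N+\lceil100\varepsilon N\rceil]$ inside $[T]$ with $N\ge1/\varepsilon$ has budget at least $1/(192\pi)=\Omega(1/\varepsilon)$.

Place such windows consecutively, starting from $N=\lceil1/\varepsilon\rceil\le2/\varepsilon$. Each one multiplies $N$ by at most $1+101\varepsilon$. So at least
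$$\Big\lfloor\frac{\ln(\varepsilon T/2)}{101\varepsilon}\Big\rfloor=\Omega\Big(\frac{\log(\varepsilon T)}\varepsilon\Big)$$
disjoint windows fit in $[T]$. Summing their budgets proves the bound. ∎

## E. Proof of Proposition 6.2

Call a unit vector $e$ *$\rho$-good at $a$* if $\langle e,w^*-a\rangle\ge\rho$, where $\rho>0$. We use two facts.

First, if $f_i(a)>2\rho^2$, then $-\nabla f_i(a)/\|\nabla f_i(a)\|$ is $\rho$-good at $a$. This follows from $\langle\nabla f_i(a),a-w^*\rangle\ge f_i(a)$ and $\|\nabla f_i(a)\|^2\le2f_i(a)$.

Second, let $e_1$ be $\rho$-good at $a$, and let $e_2$ be $\rho$-good at $a+\rho e_1$. With $\sigma=\|e_1+e_2\|$,
$$\langle e_1+e_2,w^*-a\rangle\ge\rho(2+\langle e_1,e_2\rangle)=\rho(1+\sigma^2/2)\ge\sqrt2\,\rho\,\sigma .$$
So $\sigma\neq0$, and $(e_1+e_2)/\sigma$ is $\sqrt2\rho$-good at $a$.

**Algorithm.** Let $J$ be the least positive integer with $40(1+2J)2^{-J}\le\varepsilon$. Put $\rho_j=2\cdot2^{(j-J)/2}$ and $\lambda=\lceil\ln(2^{J+1}/\delta)\rceil$. The learner runs $\textsf{Hold}(J,0)$, where $\textsf{Hold}(j,a)$ does the following.

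1. On entry, it evaluates at $a$ the current task and $\lambda2^j$ tasks drawn uniformly from those seen so far. While it is active, it also evaluates each arriving task at $a$, before its subcalls do.
2. As soon as one of these losses exceeds $2\rho_j^2$, it cancels its subcalls and returns the normalized negative gradient.
3. Until then, if $j=0$, it outputs $a$ for the current task and for each arriving task. If $j>0$, it obtains $e_1=\textsf{Hold}(j-1,a)$, then $e_2=\textsf{Hold}(j-1,a+\rho_{j-1}e_1)$, and returns $(e_1+e_2)/\|e_1+e_2\|$.

**Cost.** By the two facts and induction, $\textsf{Hold}(j,a)$ can only return a vector that is $\rho_j$-good at $a$. Since $\rho_J=2>\|w^*\|$, the top call never returns.

There are at most $2^{J-j}$ calls at level $j$. So every task receives an output, and there are at most $(J+1)2^J\lambda$ rehearsals, which is the claimed bound. At most $J+1$ calls are active at once. Each call holds $O(1)$ vectors and performs $O(1)$ vector operations besides its evaluations.

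**Accuracy.** Suppose that, on entry to a call at level $j$, more than a $2^{-j}$ fraction of the tasks have $f_i(a)>2\rho_j^2$. Its draws miss all of them with probability at most $e^{-\lambda}$. With probability at least $1-\delta$, this happens in none of the fewer than $2^{J+1}$ calls.

Consider an output $w$ on this event, and let $a_j$ be the point of the active call at level $j$. All tasks that arrived during that call passed its check. So at most a $2^{-j}$ fraction of the tasks seen so far have $f_i(a_j)>2\rho_j^2$. Also
$$\|w-a_j\|\le\sum_{l<j}\rho_l\le(1+\sqrt2)\rho_j .$$
Since $\sqrt{2f_i}$ is 1-Lipschitz, all the other tasks have $f_i(w)\le10\rho_j^2$. For $j=J$ there are no exceptions, because $f_i(0)\le1$. The average loss is therefore at most
$$10\rho_0^2+\sum_{j<J}10\rho_{j+1}^2\,2^{-j}=40(1+2J)2^{-J}\le\varepsilon .$$
The current task passed the check at level 0, so its loss is at most $2\rho_0^2\le\varepsilon$. ∎
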